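# On the tradeoff between passes and memory in the recovery of block sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block generalized orthogonal matching pursuit (BgOMP) selects several blocks per iteration in order to scan the sensing matrix fewer times. We determine what such a saving costs for arbitrary algorithms. Let an $m\times n$ Gaussian matrix with $L$ blocks of length $d$ measure a block $K$-sparse signal of norm at most one, at noise level $2^{-B}$. Suppose that $m\ge CK(d+\log L)$, $n\ge(mB)^C$ and $P\le c\min\{K,B\}/\log(mB)$, where $C$ and $c$ are absolute constants. We prove that every algorithm which reaches error $2^{-B/2}$ with probability $2/3$ in $P$ passes over the blocks needs $\Omega(nKB/(P^2\log(mB)))$ bits of memory, whatever its running time. In the same range, a sketched greedy pursuit reaches error $O(2^{-B})$ in polynomial time with $O(nKB(d+\log L)/P^2)$ bits. The optimal memory is therefore $nKB/P^2$ up to logarithmic factors when $d$ is fixed or polylogarithmic. For longer blocks a gap of a factor $d$ remains.

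**Keywords:** Compressed sensing; Block sparsity; Generalized orthogonal matching pursuit; Restricted isometry property; Streaming lower bounds

## 1. Introduction

Compressed sensing seeks to recover a sparse vector $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf{\Phi x}+\mathbf v,\qquad \|\mathbf v\|_2\le\varepsilon, \tag{1}$$

where $\mathbf\Phi\in\mathbb R^{m\times n}$ and $m\ll n$. In the block sparse model [1], the nonzero entries occupy at most $K$ of $L$ prescribed blocks. A greedy method alternates between correlating the residual with every block of $\mathbf\Phi$ and fitting $\mathbf y$ on the few selected blocks. The first operation is a full pass over the matrix, and it dominates the cost when $n$ is large.

Generalized orthogonal matching pursuit [2] tries to save passes by selecting $N$ indices at a time. Qi et al. [3] extended it to blocks under the name BgOMP. They proved noiseless recovery under the block restricted isometry property (RIP) with $\delta_{NK+1}<1/\sqrt{K/N+1}$. Their bound on the number of iterations is $K$ for every $N$. Xu [4] asked whether $O(K/N)$ iterations suffice for the scalar algorithm. He proved this for slowly decaying signals and a range of $N$, and observed numerically that it fails for some rapidly decaying ones. CoSaMP [5] needs $O(\min\{K,\log(1/\varepsilon)\})$ iterations.

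We ask what any method must pay to divide the number of passes by $N$. One pass is enough if the whole matrix is stored, so the resource to be measured is memory.

The known memory lower bounds concern other settings. In [6,7] the rows of a regression problem are streamed, and in [8] the signal is streamed. For linear programming, the multipass lower bound of [9] is in two dimensions and for sublinear memory. Pointer chasing [10] gives nothing once the algorithm can store a pointer for every column. Superlinear bounds are known for specially constructed graph problems [11,12]. We know of no such bound for sparse recovery.

Write $\varepsilon=2^{-B}$. The contributions of this paper are the following.

- For Gaussian matrices, every $P$-pass algorithm with error $\sqrt\varepsilon$ needs $\Omega(nKB/(P^2\log(mB)))$ bits (Theorem 2). This holds for $m\ge CK(d+\log L)$, $n\ge(mB)^C$ and $P\le c\min\{K,B\}/\log(mB)$. No hardness assumption is used. The bound covers memory from about $n$ bits up to about $nKB$ bits.
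- Under a constant block RIP, a randomized polynomial-time pursuit matches this bound up to a factor $O((d+\log L)\log(mB))$ in the same range (Theorem 1 and Corollary 1).

For example, let $d$ be fixed and $B=K$. In the above range, finishing in $K/N$ passes costs $N^2$ bits per column of $\mathbf\Phi$, up to logarithmic factors.

The lower bound rests on the following observation. Suppose that an algorithm has stored accurate information about many columns. Adding one more random column to the support, with an unknown coefficient, destroys a definite amount of that information. We measure this loss by a relative entropy. The accounting resembles the deficiency arguments of lifting theorems [13,14]. We also use the pinning technique of [15,16] and an entropy decomposition over scales, as in [17]. The algorithm combines pruning [5], hard thresholding [18,19] and sketching for sparse regression [20].

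Section 2 gives the definitions, Section 3 describes the algorithm, Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

**Notation.** All norms of vectors are Euclidean unless indicated. The letters $C,c$ denote absolute positive constants, and $\log$ is the natural logarithm. For a set $\Lambda$ of blocks, $\mathbf P_\Lambda^\perp$ projects onto the orthogonal complement of the range of $\mathbf\Phi_\Lambda$. The operator $H_N$ keeps the $N$ blocks of largest norm, and $\tau_N(\mathbf u)=\|\mathbf u-H_N(\mathbf u)\|$. Total variation distance is written $\mathrm{TV}$.

## 2. Block sparsity, block RIP and passes

### 2.1. Block sparsity and block RIP

Let $n=Ld$ and $\mathbf\Phi=[\mathbf\Phi[1],\dots,\mathbf\Phi[L]]$, where each block has $d$ columns. A vector is block $K$-sparse if at most $K$ of its blocks are nonzero. The block isometry constant $\delta_K$ is the least $\delta$ for which

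$$(1-\delta)\|\mathbf x\|^2\le\|\mathbf{\Phi x}\|^2\le(1+\delta)\|\mathbf x\|^2$$

holds for all such vectors. We call $(\mathbf x,\mathbf v)$ *admissible* if $\mathbf x$ is block $K$-sparse, $\|\mathbf x\|\le1$ and $\|\mathbf v\|\le\varepsilon=2^{-B}$. The block support of $\mathbf x$ is denoted by $S$.

### 2.2. Passes and memory

**Definition 1.** An algorithm with $P$ passes and $M$ bits of memory has free access to $\mathbf y$ and to random bits. It reads $\mathbf\Phi[1],\dots,\mathbf\Phi[L]$ in this order, $P$ times, and retains at most $M$ bits from one block to the next. Its updates are arbitrary measurable functions. Its output is a function of $\mathbf y$, the random bits and the final memory state.

In finite precision, an iteration of BgOMP takes $O(1)$ passes. It stores the selected blocks, which together have at most $m$ columns.

## 3. Description of the sketched pursuit

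For a set $\Lambda'$ of at most $2K$ blocks, the operation $\mathrm{Refit}(\Lambda')$ reads these blocks in one pass and computes $\mathbf\Phi_{\Lambda'}^+\mathbf y$. It returns the indices of the $K$ largest blocks of this estimate and keeps the corresponding blocks of $\mathbf\Phi$.

The algorithm has parameters $N\le K$ and $b$. It uses sketches with $h$ rows, where $h$ is of order $N(d+\log L)$ with a sufficiently large constant.

**Algorithm 1 (sketched block pursuit).** Start with $\Lambda=\emptyset$ and repeat the following cycle.

1. Draw $\mathbf\Gamma\in\mathbb R^{h\times m}$ with independent entries $\pm h^{-1/2}$. In one pass, store the matrix $\mathbf A$ obtained by rounding the entries of $\mathbf\Gamma\mathbf P_\Lambda^\perp\mathbf\Phi_{\Lambda^c}$ to within $2^{-b}/(100h)$.
2. Put $\mathbf r=\mathbf P_\Lambda^\perp\mathbf y$. Starting from $\hat{\mathbf u}=\mathbf 0$, perform $b$ updates $\hat{\mathbf u}\leftarrow H_N(\hat{\mathbf u}+\mathbf A^{\mathrm T}(\mathbf{\Gamma r}-\mathbf A\hat{\mathbf u}))$.
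3. Set $\Lambda\leftarrow\mathrm{Refit}(\Lambda\cup\operatorname{supp}\hat{\mathbf u})$.
4. In one pass, find the set $U$ of the $K$ blocks outside $\Lambda$ with the largest values of $\|\mathbf\Phi[j]^{\mathrm T}\mathbf P_\Lambda^\perp\mathbf y\|$.
5. Set $\Lambda\leftarrow\mathrm{Refit}(\Lambda\cup U)$.

**Output:** the least-squares estimate on $\Lambda$.

A cycle takes four passes. Step 4 is the selection rule of BgOMP. Steps 1 and 2 find up to $N$ blocks even when their sizes differ by a factor $2^b$, which a single correlation step cannot guarantee.

## 4. Analysis of passes and memory

### 4.1. RIP based upper bound

We use the following known fact.

**Lemma 1** ([3, Lemma 3])**.** *If $|\Lambda|\le K$, then the block isometry constant of order $3K$ of $\mathbf P_\Lambda^\perp\mathbf\Phi_{\Lambda^c}$ is at most the constant $\delta_{4K}$ of $\mathbf\Phi$.*

**Theorem 1.** *Suppose that $\delta_{4K}\le1/2500$ and $1\le P\le\min\{K,B\}$. There is a polynomial-time algorithm with at most $P$ passes and*

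$$M\le Cn\,\frac KP\,(d+\log L)\Big(\frac BP+\log m\Big)+(mB)^C \tag{2}$$

*bits which, for every admissible pair, returns $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x\|\le C\varepsilon$ with probability at least $0.99$.*

Proof: See Appendix A.

### 4.2. Lower bound for all algorithms

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let $\mathbf\Phi$ have independent $\mathcal N(0,1/m)$ entries, and suppose that*

$$m\ge CK(d+\log L),\qquad n\ge(mB)^C,\qquad 1\le P\le \frac{c\min\{K,B\}}{\log(mB)}. \tag{3}$$

*Consider an algorithm with $P$ passes and $M$ bits. Suppose that, for every fixed admissible pair, it satisfies $\|\hat{\mathbf x}-\mathbf x\|\le\sqrt\varepsilon$ with probability at least $2/3$ over $\mathbf\Phi$ and its random bits. Then*

$$M\ge\frac{c\,nKB}{P^2\log(mB)}. \tag{4}$$

Proof: The signal and two lemmas are given in Section 4.3. The argument is completed in Appendix D.

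Under (3), a Gaussian matrix satisfies $\delta_{4K}\le1/2500$ with probability at least $0.99$ [1,19], and the last term of (2) is at most $n$, provided that $C$ is large enough. This gives the following result.

**Corollary 1.** *Under (3), the least memory $M^*$ with which the guarantee in Theorem 2 can be met satisfies*

$$\frac{c}{\log(mB)}\cdot\frac{nKB}{P^2}\;\le\;M^*\;\le\;C(d+\log L)\cdot\frac{nKB}{P^2}.$$

**Remark 1.** Under (3), the right side of (4) exceeds $n$. Hence, for $m$ and $n$ as in (3), an algorithm with at most $n$ bits needs $\Omega(\min\{K,B\}/\log(mB))$ passes. This applies to BgOMP with any selection parameter, and to any other greedy or convex method implemented within that memory.

**Remark 2.** The proof applies to two machines that hold different blocks, know $\mathbf y$, and exchange $2P$ messages of $M$ bits each. The hard signals use a constant fraction of the $B$ bits of dynamic range, so the theorem says nothing about signals whose nonzero blocks have comparable norms.

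### 4.3. The hard signal and two lemmas

From now on, put

$$R=2P,\quad T=3R,\quad q=(mB)^{20},\quad k=\lceil\log_2q\rceil,$$
$$N=\Big\lfloor\frac K{2T}\Big\rfloor,\quad b=\Big\lfloor\frac{B}{4T\log_2q}\Big\rfloor,\quad \rho=q^{-b-2}.$$

Let $\sigma=\sqrt k\,q^{-l_0}$, where $l_0$ is the least integer for which $\sigma\le\varepsilon$. If $c$ in (3) is small, then $mB$ is large and

$$N\ge1,\qquad b\ge16,\qquad T(N+k)+1\le K,\qquad b+1\le l_0\le B.$$

**The two players.** Let $\mathbf g_j$ be the columns of $\sqrt m\,\mathbf\Phi$. Alice holds the first $\lfloor L/3\rfloor$ blocks and Bob holds the next $\lfloor L/3\rfloor$. Each has $n_1\ge n/4$ columns, and $\gamma$ denotes the standard Gaussian law of either input. The other columns are known to both. One of them is called $\mathbf w_*$, and the rest form the *pool*.

The algorithm yields a protocol with $R$ alternating messages of $M$ bits. Alice starts, and the output is determined by $\mathbf y$, the random bits and the last message.

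**The signal.** There are $T$ *levels*. Bob owns the odd levels and Alice owns the even ones. For each level $t$, draw independently:

- $N$ uniformly random pool columns, called *masks*;
- $k$ uniformly random indices $j_{t,i}$ of columns of the owner;
- $k$ uniformly random exponents $s_{t,i}\in\{0,\dots,b-1\}$;
- standard Gaussian vectors $\mathbf a_t\in\mathbb R^{tN}$ and $\boldsymbol\xi_t\in\mathbb R^m$.

List the masks of all levels in order as $\mathbf w_1,\mathbf w_2,\dots$, and put $\mathcal A_t=\operatorname{span}(\mathbf w_1,\dots,\mathbf w_{tN})$. With an independent random sign $\chi$, define

$$\boldsymbol\zeta_t=\sum_{i=1}^kq^{-s_{t,i}}\mathbf g_{j_{t,i}}+q\sum_{i=1}^{tN}a_{t,i}\mathbf w_i+\sigma\boldsymbol\xi_t, \tag{5}$$

$$\mathbf z_{T+1}=\chi\mathbf w_*,\qquad\mathbf z_t=\boldsymbol\zeta_t+\rho\,\mathbf z_{t+1},\qquad\mathbf y=q^{-2}m^{-1/2}\mathbf z_1. \tag{6}$$

This has the form (1), where $\mathbf v$ collects the terms $\boldsymbol\xi_t$ and $(\mathbf x,\mathbf v)$ is independent of $\mathbf\Phi$. The signal has at most $K$ nonzero entries. Also $\mathbb E\|\mathbf x\|_1\le5K/q$ and $\mathbb E\|\mathbf v\|\le2\varepsilon/q^2$, so the pair is admissible with probability at least $0.99$.

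The coefficient of $\mathbf x$ belonging to $\mathbf w_*$ has sign $\chi$ and magnitude

$$q^{-2-(b+2)T}\ge q^{-5bT/4}>\sqrt\varepsilon .$$

A successful algorithm therefore determines $\chi$.

**Simplifications.** Fix the random bits of the algorithm. Fix the public columns so that the following hold.

- (G1) All of them have norm at most $2\sqrt m$.
- (G2) Any $K$ distinct pool columns have least singular value at least $1$.
- (G3) For every unit vector $\mathbf u$, more than half of the pool satisfies $|\langle\mathbf u,\mathbf w\rangle|\ge1/4$.

These hold with probability at least $0.99$. The first two are standard Gaussian estimates. The third follows from the Vapnik–Chervonenkis theorem [21], since slabs have VC dimension $O(m)$ and a standard normal variable exceeds $1/4$ in absolute value with probability above $0.8$.

Condition both private inputs to be *bounded*, meaning that all their columns have norm at most $2\sqrt m$. Finally, replace $\mathbf g_j$ in (5) by its rounding $\hat{\mathbf g}_j$ to a fixed grid, with $\|\hat{\mathbf g}_j-\mathbf g_j\|\le\sigma/q$. The terms $\sigma\boldsymbol\xi_t$ absorb this change at a cost of at most $Tk/q$ in total variation. Together, these simplifications change the probability of guessing $\chi$ by at most $0.02$. We call the resulting experiment the *real* one.

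A pair $(j,\hat{\mathbf g}_j)$, with $j$ a uniformly random column index of a player, is a *probe* of that player. It takes at most $e^H$ values, where $H=O(mB)$. Each level uses $k$ probes of its owner. Given the masks and probes, we have $\mathbb E\|\mathbf z_t\|\le q^2$ for all $t$.

**The potential.** Let $E$ be a set of bounded inputs with $\gamma(E)>0$, and let $\gamma_E$ be $\gamma$ conditioned on $E$. For a subspace $\mathcal A\subset\mathbb R^m$, let $\pi$ project every column onto $\mathcal A^\perp$, and define

$$\Psi(E,\mathcal A)=\mathrm{KL}(\pi\gamma_E\,\|\,\pi\gamma).$$

This quantity does not increase when $\mathcal A$ grows. Call a pool column $\mathbf w$ *light* if

$$\Psi(E,\mathcal A)-\Psi(E,\mathcal A+\mathbb R\mathbf w)\le n_1b/32 .$$

Call $(E,\mathcal A)$ *clean* if at least half of the pool is light. The first lemma says that a clean pair hides all deeper levels.

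**Lemma 2.** *Fix the masks up to level $t$, and suppose that $(E,\mathcal A)$ is clean for some $\mathcal A\subset\mathcal A_t$. Let $\boldsymbol\zeta$ be given by (5), with $k$ independent probes, each having the law of a probe of an input drawn from $\gamma_E$. Then, for every $\mathbf z\in\mathbb R^m$,*

$$\mathrm{TV}(\boldsymbol\zeta,\boldsymbol\zeta+\rho\mathbf z)\le q^{-1/2}(1+q^{-2}\|\mathbf z\|).$$

Proof: See Appendix B.

**Phases.** The following objects serve only the analysis. In phase $r=0,\dots,R$, the *active* player is Bob if $r$ is even and Alice if $r$ is odd. For $r\ge1$ this player sends message $r$. In every phase we then draw additional independent probes of the active player, called *pins*. Their number is uniform on $\{0,\dots,Q-1\}$, where $Q=\lceil q(Tk)^2H\rceil$.

Put $t_{-2}=t_{-1}=0$ and $\mathcal A_0=\{\mathbf 0\}$. Let $E_r$ be the set of bounded inputs of the active player that agree with

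- that player's probes at levels at most $t_{r-1}$;
- that player's pins in phases at most $r$;
- that player's messages in phases at most $r$, given $\mathbf y$ and the messages received.

Let $\nu_r$ be the law of a probe under $\gamma_{E_r}$. For $r<R$, let $t_r$ be the first level $s>t_{r-1}$ that belongs to the active player and for which

$$(E_r,\operatorname{span}(\mathbf w_1,\dots,\mathbf w_i))\ \text{ is clean for some } (s-1)N\le i<sN. \tag{7}$$

If there is no such level up to $T$, we say that an *overflow* occurs. We then put $t_r=T$, and later phases are not reached.

Let $\mathcal H_r$ consist of $E_r$, the levels $t_0,\dots,t_{r-1}$, the masks up to level $t_{r-1}$ and, for $r\ge1$, the vector $\mathbf y$ and the first $r$ messages. Let $V_r$ consist of $\mathcal H_r$, the active input, all masks and $\chi$. If phase $r$ is not reached, $V_r$ is a fixed symbol.

**Lemma 3.** *For each $r\le R$, the law of $V_r$ is within total variation distance $\eta=CT^3q^{-1/2}$ of a law with the following property. Given $\mathcal H_r$, the active input has law $\gamma_{E_r}$, the later masks and $\chi$ have their original laws, and all of these are independent.*

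Proof: See Appendix C.

## 5. Conclusions

In the range (3), and for blocks of at most polylogarithmic length, recovery from Gaussian measurements in $P$ passes requires $nKB/P^2$ bits up to logarithmic factors. A sketched greedy pursuit attains this bound. The pursuit shows where the two factors of $P$ come from: it stores about $K/P$ projected rows with about $B/P$ bits per entry.

Two questions remain open. For long blocks the bounds differ by a factor $d$, because the lower bound uses only one column of each mask block. The results also determine the optimal memory only when $n$ is at least a fixed power of $mB$, and we have not optimized that power.

## Appendix A. Proof of Theorem 1

Round the entries of $\mathbf\Phi$ and $\mathbf y$ to $O(B+\log m)$ bits as they are read. This at most doubles the noise bound, which we continue to call $\varepsilon$, and keeps $\delta:=\delta_{4K}\le1/2400$. All further arithmetic is exact and rational, with $h$ chosen to be a square.

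Write $e(\Lambda)=\|\mathbf x_{S-\Lambda}\|$. We use the standard thresholding inequality: if $\mathbf u$ is block $N$-sparse and $V$ is the union of the supports of $\mathbf u$ and $H_N(\mathbf c)$, then

$$\|H_N(\mathbf c)-\mathbf u\|\le2\|(\mathbf c-\mathbf u)_V\|. \tag{8}$$

By the RIP, the least-squares estimate on $\Lambda'$ has error at most $2e(\Lambda')+2\varepsilon$. Hence (8) gives

$$e(\mathrm{Refit}(\Lambda'))\le4e(\Lambda')+4\varepsilon. \tag{9}$$

**One cycle.** Put $\mathbf u=\mathbf x_{S-\Lambda}$, $\mathbf u_N=H_N(\mathbf u)$ and $\mathbf\Phi'=\mathbf P_\Lambda^\perp\mathbf\Phi_{\Lambda^c}$. By Lemma 1,

$$\mathbf r=\mathbf\Phi'\mathbf u_N+\mathbf f,\qquad\|\mathbf f\|\le2\tau_N(\mathbf u)+\varepsilon.$$

A random sign matrix preserves squared norms within a factor $1\pm0.01$ on a fixed subspace of dimension $D$, except with probability $2e^{CD-ch}$ [21]. Apply this to $\mathbf f$ and to the ranges of all sets of at most $3N$ blocks of $\mathbf\Phi'$. The total failure probability is at most $1/(100L)$.

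The rounding error in $\mathbf A$ has operator norm at most $0.02\cdot2^{-b}$ on any $3N$ blocks. Thus $\mathbf A$ has block isometry constant at most $1/4$ of order $3N$, and

$$\mathbf{\Gamma r}=\mathbf A\mathbf u_N+\mathbf f',\qquad\|\mathbf f'\|\le4\tau_N(\mathbf u)+2\varepsilon+2^{-b}\|\mathbf u\|.$$

By (8), each update in Step 2 replaces the error $\|\hat{\mathbf u}-\mathbf u_N\|$ by at most half of it plus $3\|\mathbf f'\|$. After $b$ updates,

$$\|\hat{\mathbf u}-\mathbf u\|\le25\big(\tau_N(\mathbf u)+2^{-b}\|\mathbf u\|+\varepsilon\big). \tag{10}$$

This also bounds $e(\Lambda\cup\operatorname{supp}\hat{\mathbf u})$.

For the set $\Lambda$ used in Step 4, Lemma 1 and (8) give $e(\Lambda\cup U)\le2\delta\,e(\Lambda)+4\varepsilon$. Combining this with (9) and (10), a full cycle yields

$$e_{\rm new}\le\tfrac13\tau_N(\mathbf u)+\tfrac132^{-b}e_{\rm old}+21\varepsilon\le\max\{\tau_N(\mathbf u),\,2^{-b}e_{\rm old},\,63\varepsilon\}. \tag{11}$$

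**Counting cycles.** We claim that, for integers $j\ge0$ and $i\ge1$,

$$\|\mathbf u\|\le\tau_j(\mathbf x)\quad\Longrightarrow\quad\tau_{2i}(\mathbf u)\le\tau_{j+i}(\mathbf x). \tag{12}$$

If $\mathbf u$ contains at most $i$ of the $j$ largest blocks of $\mathbf x$, remove these and the blocks of ranks $j+1,\dots,j+i$. Otherwise remove $i$ of them. Their total energy is at least that of the blocks of ranks $j+1,\dots,j+i$. In both cases (12) follows.

For $P\ge8$, put $p=\lfloor P/8\rfloor$, $i=\lceil K/p\rceil$, $N=\min\{2i,K\}$ and $b=\lceil B/p\rceil$, and run $2p$ cycles. By (11), the value of $e$ does not increase until it is at most $63\varepsilon$, and then it stays below that level. Each earlier cycle either multiplies $e$ by at most $2^{-b}$ or, by (12), advances the bound $e\le\tau_j(\mathbf x)$ from $j$ to $j+i$. One of these alternatives occurs $p$ times, so at the end $e\le63\varepsilon$.

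For $P<8$, run Steps 1 and 2 once with $N=K$ and $b=B$, and return $\hat{\mathbf u}$. Then (10) gives the result.

There are at most $L$ cycles, so the failure probability is at most $0.01$. The matrix $\mathbf A$ takes $O(nh(b+\log m))$ bits. The RIP implies $Kd\le m$ and $\log L=O(m)$, so all other storage is polynomial in $m$ and $B$. This proves (2). ∎

## Appendix B. Proof of Lemma 2

Let $\pi$ project onto $\mathcal A^\perp$, and let $X\sim\gamma_E$ have columns $X_j$. Put $Y=q^{-s}\pi X_j$, where $j$ and $s\in\{0,\dots,b-1\}$ are uniform. Let $F$ be the sum of $k$ independent copies of $Y$. For $l\ge b+1$, let $\mu_l$ be the law of $F+\sqrt k\,q^{-l}\pi\boldsymbol\xi$, with $\boldsymbol\xi$ standard Gaussian.

**Step 1: one light direction.** Let $\mathbf w$ be light with $\pi\mathbf w\ne\mathbf0$. Put $\mathbf e=\pi\mathbf w/\|\pi\mathbf w\|$, $\pi'=\pi-\mathbf{ee}^{\mathrm T}$ and $Z_j=\langle\mathbf e,X_j\rangle$. Let $\Delta_j$ be the conditional relative entropy of $Z_j$ given $\pi'X_j$, with respect to $\mathcal N(0,1)$. The chain rule, superadditivity with respect to a product measure, and convexity give

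$$\sum_j\Delta_j\le\Psi(E,\mathcal A)-\Psi(E,\mathcal A+\mathbb R\mathbf w)\le n_1b/32 .$$

Let $\theta\sim\mathcal N(0,1)$ be independent. Let $\phi_j(\alpha)$ be the conditional differential entropy of $Z_j+\alpha\theta$ given $\pi'X_j$. This function is nondecreasing. Moreover,

$$\phi_j(0)=\tfrac12\log2\pi+\tfrac12\mathbb EZ_j^2-\Delta_j,\qquad\phi_j(1)\le\tfrac12\log2\pi+\tfrac12(\mathbb EZ_j^2+1),$$

where $\pi$ inside the logarithm is the usual constant. Thus $\phi_j(1)-\phi_j(0)\le\Delta_j+1/2$.

Fix $l\ge b+1$ and put $\alpha=q^{-l}$. Let $\beta\sim\mathcal N(0,(q^4-1)\alpha^2)$ be independent. Revealing $(j,s)$ can only increase the following mutual information, so

$$I(\beta;\,Y+\alpha\theta\mathbf e+\beta\mathbf e)\le\mathbb E_{j,s}\big[\phi_j(q^{s-l+2})-\phi_j(q^{s-l})\big]\le\frac2b\Big(\frac b{32}+\frac12\Big)\le\frac18 .$$

The second inequality holds because the sum over $s$ telescopes in two interleaved chains and $q^{s-l+2}\le1$.

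Let $f$ be the law of $Y+\alpha\theta\mathbf e$. By Pinsker's inequality, for some value of $\beta$ the corresponding translate of $f$ is within distance $1/4$ of the law of $Y+q^2\alpha\theta\mathbf e$. Hence $f=f_0+f_1$, where $f_0$ is a translate of the latter law and $f_1$ is a signed measure of total mass $\|f_1\|\le1/2$. Now

$$f^{*k}=f_1^{*k}+f_0*\sum_{i=0}^{k-1}f_1^{*i}*f^{*(k-1-i)}.$$

The first term has mass at most $2^{-k}\le1/q$, and the sum has mass at most $2$. Translating $f_0$ by $\lambda\mathbf e$ changes it by at most $|\lambda|/(q^2\alpha)$ in mass. Since $\mu_l$ is the convolution of $f^{*k}$ with a Gaussian law,

$$\mathrm{TV}(\mu_l,\mu_l+\lambda\mathbf e)\le q^{-1}+|\lambda|q^{l-2}. \tag{13}$$

Here $\mu+\mathbf u$ denotes the translate of $\mu$ by $\mathbf u$.

**Step 2: all directions.** By cleanliness and (G3), every unit vector has inner product at least $1/4$ in absolute value with some light column. The symmetric convex hull of the light columns therefore contains the ball of radius $1/4$. So each $\mathbf u\in\mathcal A^\perp$ is a combination of at most $m$ light columns, with coefficients of $\ell_1$ norm at most $4\|\mathbf u\|$. Apply $\pi$ and use (13) and (G1) to obtain

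$$\mathrm{TV}(\mu_l,\mu_l+\mathbf u)\le m/q+8\sqrt m\,\|\mathbf u\|\,q^{l-2}. \tag{14}$$

The law $\mu_{l-1}$ is obtained from $\mu_l$ by adding an independent vector of mean norm at most $\sqrt{km}\,q^{1-l}$. Hence (14) gives $\mathrm{TV}(\mu_l,\mu_{l-1})\le9m\sqrt k/q$ for $l\ge b+2$. Summing,

$$\mathrm{TV}(\mu_{l_0},\mu_{b+1})\le9mB\sqrt k/q. \tag{15}$$

**Step 3: the vector $\boldsymbol\zeta$.** Undoing the rounding of the $k$ probes costs at most $k/q$. By (G2), the mask term in (5) is the sum of an isotropic Gaussian vector on $\mathcal A$ with standard deviation $q$ and another independent Gaussian vector. We can therefore project the $k$ columns onto $\mathcal A^\perp$ at a further cost of at most $2k\sqrt m/q$.

The resulting law is the convolution of $\mu_{l_0}$, that isotropic Gaussian law on $\mathcal A$, and a further probability law. Replace $\mu_{l_0}$ by $\mu_{b+1}$ using (15), and call the resulting vector $\boldsymbol\zeta^\circ$. Applying (14) in $\mathcal A^\perp$ and the Gaussian shift bound in $\mathcal A$ gives

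$$\mathrm{TV}(\boldsymbol\zeta^\circ,\boldsymbol\zeta^\circ+\rho\mathbf z)\le m/q+9\sqrt m\,q^{-3}\|\mathbf z\| .$$

Since $q=(mB)^{20}$, the triangle inequality proves the lemma. ∎

## Appendix C. Proof of Lemma 3

**Pins.** Let $Z_1,Z_2,\dots$ be probes of a random input with any law. Let $h_i$ be the entropy of $Z_{i+1}$ given $Z_1,\dots,Z_i$. By exchangeability, $H\ge h_0\ge h_1\ge\dots\ge0$.

Given the first $i$ probes, consider the relative entropy of the next $Tk$ probes from the product of their marginals. Its expectation is $\sum_{l<Tk}(h_i-h_{i+l})$. The average of this sum over $i<Q$ is at most $(Tk)^2H/Q\le1/q$. By Pinsker's inequality:

> (P) After the pins are drawn, the conditional law of up to $Tk$ further probes is within expected distance $q^{-1/2}$ of the product of their marginals.

**The experiments.** An outcome consists of the two inputs, the variables of all levels, $\chi$ and the pins. The vector $\mathbf y$, the messages and all $E_r,t_r$ are functions of the outcome. We use two operations.

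- To *fit* level $t$ to a vector $\boldsymbol\zeta$ using $\nu$, draw its probes, exponents, $\mathbf a_t$ and $\boldsymbol\xi_t$ from the model in which the probes are independent with law $\nu$, conditioned on $\boldsymbol\zeta_t=\boldsymbol\zeta$. This is defined for every $\boldsymbol\zeta$, because $\boldsymbol\xi_t$ has a positive density.
- To *complete* an input from $E$, draw it from $\gamma$ conditioned on $E$ and on its probes drawn so far. If this event is null, the experiment aborts.

We construct experiments $\mathcal E_0,\dots,\mathcal E_R$, starting with the real experiment $\mathcal E_0$. For $r\ge1$, the experiment $\mathcal E_r$ has the following form, unless an overflow or an abort has already occurred.

It first draws a *prefix*. This consists of $\mathbf y$, the first $r$ messages, the pins up to phase $r$, the level $t=t_{r-1}$, all variables of the levels below $t$, the masks of level $t$, and $\mathbf z_t$. The pins of phase $r$ are drawn last, from an input with law $\gamma$ conditioned on the other constraints in $E_r$. The experiment then proceeds as follows.

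- (a) The active input is drawn from $\gamma_{E_r}$. The sign $\chi$ and the variables of levels above $t$ are drawn as in the real experiment, with the exception in (b).
- (b) The other player's probes at levels above $t$ are independent with law $\nu_{r-1}$.
- (c) Level $t$ is fitted to $\mathbf z_t-\rho\mathbf z_{t+1}$ using $\nu_{r-1}$.
- (d) The other player's input is completed from $E_{r-1}$.

By (c), the value of $\mathbf y$ in the prefix agrees with (6). By (a), the experiment has the property claimed in the lemma. The experiment $\mathcal E_0$ has the same form with $t=0$ and with Bob's pins as its prefix, except that Alice's probes are read from her input and nothing is fitted.

**From $\mathcal E_r$ to $\mathcal E_{r+1}$.** To fix names, let Alice be active. Draw the masks level by level until $t'=t_r$ is determined. This is a stopping time for the masks, and they are independent of her input. In case of overflow, change nothing. Otherwise make three changes.

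*Change 1.* Draw Alice's probes above level $t$ independently from $\nu_r$, and complete her input at the end. By (P), this costs at most $q^{-1/2}$.

*Change 2.* Condition on the prefix, the masks up to level $t'$, and the levels strictly between $t$ and $t'$. The remaining variables of level $t'$ are now independent of the deeper levels. We may therefore draw the deeper levels, then draw $\mathbf z_{t'}$ from the law of $\boldsymbol\zeta_{t'}$ translated by $\rho\mathbf z_{t'+1}$, and finally fit level $t'$ to $\mathbf z_{t'}-\rho\mathbf z_{t'+1}$ using $\nu_r$.

Change this procedure by omitting the translation. By (7), Lemma 2 and $\mathbb E\|\mathbf z_{t'+1}\|\le q^2$, the cost is at most $2q^{-1/2}$.

*Change 3.* The vector $\mathbf z_{t+1}$ is now determined by $\mathbf z_{t'}$ and the intermediate levels. So level $t$ can be fitted before anything above $t'$ is drawn. Complete Bob's input at this point, and read his deeper probes from it instead of drawing them from $\nu_{r-1}$. Call the cost $f_r$. For $r=0$ the probes were already read from the input, so $f_0=0$.

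We can now generate message $r+1$ and the next pins from Bob's input before drawing the deeper levels. Given these, his input has law $\gamma_{E_{r+1}}$. This is the required form of $\mathcal E_{r+1}$, with level $t'$ still to be fitted.

**The cost of Change 3.** Let $r\ge1$. For a level $s>t_{r-2}$, condition $\gamma_{E_{r-1}}$ on Bob's probes at levels strictly between $t_{r-2}$ and $s$. Let $F_s$ be the distance between the resulting law of his remaining probes and the corresponding power of $\nu_{r-1}$. Put $F_s=1$ if the conditioning event is null, and let $F=\max_sF_s\in[0,1]$. Then $f_r$ is at most the expectation of $F$ just before Change 3, taken on the event that this change is made.

Immediately after Change 1 of the preceding transition, all these probes were independent with law $\nu_{r-1}$. For any joint law $\mu$ and any product law $\lambda_1\otimes\lambda_2$, the triangle inequality gives

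$$\mathbb E_{a\sim\lambda_1}\mathrm{TV}\big(\mu(\cdot\mid a),\lambda_2\big)\le2\,\mathrm{TV}(\mu,\lambda_1\otimes\lambda_2).$$

Together with (P), this shows that the expectation of $F$ at that moment was at most $2Tq^{-1/2}$.

Since then, we have made Changes 2 and 3 of the preceding transition and Changes 1 and 2 of the present one. Hence

$$f_r\le f_{r-1}+(2T+5)q^{-1/2}.$$

The total cost of all transitions is therefore $O(T^3q^{-1/2})$. The real experiment never aborts, so the probability of an abort obeys the same bound. The lemma follows. ∎

## Appendix D. Proof of Theorem 2

Suppose that $M\le10^{-5}nbN$. We show that the algorithm cannot meet the guarantee. This proves (4), because $bN\ge cKB/(P^2\log(mB))$.

**The sets $E_r$ are not too small.** Put

$$D=RM+(Tk+RQ)H+10 .$$

Condition on everything except one player's input. That input affects $\mathbf y$ only through its probes. The values of its probes, pins and messages therefore partition the bounded inputs into at most $e^{D-10}$ cells. The cell containing the actual input lies in each of that player's sets $E_r$. The bounded inputs have Gaussian measure at least $1/2$. Hence, with probability at least $1-4e^{-10}$, we have $\gamma(E_r)\ge e^{-D}$ in every phase that is reached.

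Let $I_r$ be the indicator that phase $r$ is reached and $\gamma(E_r)\ge e^{-D}$.

**A pathwise bound.** Let $\psi(E,\mathcal A)$ be the positive part of $\log(d\pi\gamma_E/d\pi\gamma)$, evaluated at the projection of the actual input. For $E'\subset E$,

$$0\le\psi(E,\mathcal A)\le\log\frac1{\gamma(E)},\qquad\psi(E',\mathcal A)\le\psi(E,\mathcal A)+\log\frac{\gamma(E)}{\gamma(E')}. \tag{16}$$

If the input has law $\gamma_E$, then $\Psi\le\mathbb E\psi\le\Psi+1$, since the negative part of a log-likelihood ratio has mean at most $1/e$.

For $r<R$, put

$$G_r=\psi(E_r,\mathcal A_{t_{r-2}})-\psi(E_r,\mathcal A_{t_r}).$$

Each player's sets $E_r$ decrease with $r$. By (16), the sum of $I_rG_r$ over that player's phases telescopes to at most $D$. Thus

$$\sum_{r<R}I_rG_r\le2D,\qquad|I_rG_r|\le D. \tag{17}$$

**Each skipped level is expensive.** Let $u_r$ be the number of levels in $(t_{r-1},t_r]$ that belong to the active player and fail (7). Work first under the law given by Lemma 3, conditionally on $\mathcal H_r$. The input is independent of the later masks, so

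$$\mathbb EG_r\ge\mathbb E\big[\Psi(E_r,\mathcal A_{t_{r-1}})-\Psi(E_r,\mathcal A_{t_r})\big]-1 .$$

Add the masks one at a time. No mask increases $\Psi$. If the current pair is not clean, then the next mask lowers $\Psi$ by at least $n_1b/64$ in conditional expectation. Whether this situation occurs is determined by the earlier masks, and it occurs at least $Nu_r$ times. Therefore

$$\mathbb E[I_rG_r]\ge\frac{n_1bN}{64}\,\mathbb E[I_ru_r]-1 .$$

Return to the real experiment using Lemma 3 and the bounds $u_r\le T$ and $|I_rG_r|\le D$. Summing over $r$ and applying (17) gives

$$\sum_{r<R}\mathbb E[I_ru_r]\le\frac{64(2D+R+2RD\eta)}{n_1bN}+RT\eta\le\frac{1024\,D}{nbN}+RT\eta .$$

The quantity $D-RM$ is bounded by a fixed power of $mB$, so (3) makes it at most $10^{-5}n$. The right side is then at most $0.025R$.

**Overflow is unlikely.** The two players own alternate levels, so $t_r-t_{r-1}\le1+2u_r$ in every phase that is reached. An overflow therefore implies $3R=T\le R+2\sum_ru_r$, that is, $\sum_ru_r\ge R$. By Markov's inequality, its probability is at most $0.025+4e^{-10}<0.03$.

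**Conclusion.** Apply Lemma 3 with $r=R$. Under the law given there, if no overflow occurs, $\chi$ is independent of $\mathbf y$ and all the messages. In the real experiment the algorithm thus guesses $\chi$ with probability at most $1/2+0.03+2\eta$.

Undoing the simplifications of Section 4.3 and averaging over the random bits, this probability is at most $0.56$. On the other hand, $(\mathbf x,\mathbf v)$ is independent of $\mathbf\Phi$ and is admissible with probability at least $0.99$. The assumed guarantee would give a correct guess with probability at least $0.99\cdot2/3=0.66$. This contradiction completes the proof. ∎
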